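# The Price of Reachability in Point-Based POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based POMDP solvers usually perform backups only at beliefs that the agent can reach. This paper shows that the restriction can be exponentially costly, however the reachable beliefs are chosen. For each fixed $\eta\in(0,1/4]$ we construct POMDPs with $2n+4$ states, three actions, two observations, rewards in $[0,1]$ and effective horizon $H=\Theta(n)$. The optimal value function is a single $\alpha$-vector, worth $(1-\eta)H$ at the initial belief. From the usual pessimistic initialization, Point-Based Value Iteration (PBVI) finds an optimal policy using one unreachable point. It needs $2^{\Omega(n)}$ reachable points to earn more than $\eta H$, and this exponent is optimal up to a constant factor.

Three variants extend the result. The first separates random belief selection exponentially from the four reachability heuristics of Pineau, Gordon and Thrun. The second has a two-node optimal controller and withstands blind-policy initialization. The third has polynomially many actions and observations, and shows that mixtures of $o(|S|/\log^2|S|)$ reachable beliefs can still be superpolynomially worse than unrestricted points. Mixtures of $|S|$ reachable beliefs lose at most a factor equal to the number of rounds of backups.

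## 1. Introduction

Planning under partial observability requires reasoning about a continuum of beliefs. Point-based methods make this practical by improving the value function at a few beliefs and relying on the resulting $\alpha$-vectors elsewhere. Their performance therefore depends on which beliefs they select.

Pineau, Gordon and Thrun (2006) studied this choice for PBVI. They bounded its error in terms of the density of the belief set, and observed that only the reachable beliefs need to be covered. They then compared five selection strategies. One, RA, samples uniformly from the simplex. The other four, SSRA, SSGA, SSEA and GER, grow a tree of reachable beliefs. Their experiments favored reachability, and GER in particular, while leaving room for better strategies. Perseus, HSVI and SARSOP also select among reachable beliefs.

How far can better selection of this kind go? One might hope that whenever some small belief set solves a problem, some small set of reachable beliefs does too. We show that this fails on problems whose optimal policy repeats a single action.

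The cause is a form of overfitting. A reachable belief reflects the whole history, so a backup there can prefer an action that is safe only given that history. A small set of $\alpha$-vectors cannot remember enough to keep using such actions safely. The future then looks unpromising, and the action that would protect it is never selected. A belief that has forgotten the history avoids this trap.

All our results concern the standard greedy point-based backup, with rewards in $[0,1]$ and $H=1/(1-\gamma)$. The initial vector is zero unless stated otherwise.

- **Exponential separation.** On a family with $O(n)$ states and $H=\Theta(n)$, one point suffices, while $2^{\Theta(n)}$ reachable points are necessary and sufficient. Below the lower bound, both the value and the policy lose at least $(1-2\eta)H$, out of a largest possible loss of $H$.
- **Random selection can win.** On a variant with polynomial horizon, PBVI+RA finds an optimal policy with two points, with probability $1-O(1/n)$. The other four strategies need $2^{\Omega(n)}$ points.
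- **Better initial bounds need not help.** On a variant that two points solve, the lower bound holds under blind-policy initialization, although the fully observable upper bound is exact at every reachable belief.
- **Mixing has a nearly linear threshold.** If backups may use mixtures of $k$ reachable beliefs, $\exp(\Omega(|S|/(k\log 2k)))$ points can still be needed. These instances have $k+2$ actions and polynomially many observations, drawn jointly with the next state. For $k=|S|$, the restriction costs at most a factor $T$ over $T$ rounds, in every POMDP.

Section 2 fixes the model. Section 3 gives the construction and the main separation. Section 4 applies it to particular selection strategies, Section 5 reviews earlier work, and Section 6 discusses what remains open.

## 2. Review of Point-Based Planning

### 2.1 Terminology

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations. It also has a kernel $P(s',z\mid s,a)$, rewards $R(s,a)\in[0,1]$, a discount $\gamma<1$ and an initial belief $b_0$. We write $V^*$ for the optimal value function and $[m]=\{1,\dots,m\}$.

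A belief is *reachable* if it is the posterior over states after some action-observation history of positive probability from $b_0$. A *$k$-mixture* is a convex combination of at most $k$ reachable beliefs.

### 2.2 Backups and Runs

For a finite nonempty set $\Gamma\subset\mathbb R^S$, define $V_\Gamma(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$ and

$$
Q_\Gamma(b,a)=\sum_s b(s)R(s,a)+\gamma\sum_z\max_{\alpha\in\Gamma}\sum_{s,s'}b(s)P(s',z\mid s,a)\,\alpha(s'). \tag{1}
$$

A *backup* of $\Gamma$ at $b$ picks an action $a$ that maximizes (1), together with a maximizing *successor* $\alpha_z\in\Gamma$ for each $z$. It returns the vector

$$
\alpha(s)=R(s,a)+\gamma\sum_{z,s'}P(s',z\mid s,a)\,\alpha_z(s'), \tag{2}
$$

labeled with $a$. Our results hold however ties are broken.

A *round* of PBVI on a belief set $B$ replaces $\Gamma$ by its backups at all points of $B$. In our examples the smallest reward is $0$, so the usual pessimistic initial vector is zero.

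The lower bounds cover more general schedules. A *run* starts from a set of initial vectors and performs finitely many backups. Each backup may use any nonempty set of initial or previously returned vectors. A run has *size at most $N$* if either of the following holds:

1. It performs at most $N$ backups in total.
2. It consists of any number of rounds of at most $N$ backups each, and each round uses only the vectors of the preceding round. The initial vectors count as round zero.

The first case covers asynchronous solvers, with any pruning rule. The second covers PBVI with at most $N$ points, for any number of iterations and expansions. The beliefs may be chosen adaptively, with unlimited computation.

The *output* of a run is any nonempty set $\Gamma$ of returned vectors. Its *direct policy* tracks the belief exactly and takes the label of a best vector in $\Gamma$. Its *depth-$d$ lookahead policy* maximizes $Q_{\Gamma'}$, where $\Gamma'$ results from $d-1$ exact dynamic programming updates of $\Gamma$.

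### 2.3 Controllers and Node Beliefs

A *controller* is a finite set of nodes, each with an action and one successor node per observation. It has *width at most $w$* if, from any node and for any $t$, at most $w$ nodes can be reached in exactly $t$ steps.

Start a controller from some joint distribution of node and state. Let $J_t$, $s_t$ and $r_t$ be the node, state and reward at time $t$. When $\Pr(J_t=j)>0$, the *node belief* $b_{t,j}$ is the law of $s_t$ given $J_t=j$.

Most of our upper bounds use the next lemma. Its argument is that of policy search by dynamic programming (Bagnell et al., 2003) and policy graph improvement (Pajarinen & Peltonen, 2011).

**Lemma 1.** *Suppose $B$ contains all node beliefs $b_{t,j}$ with $t<T$. Let $\Gamma_i$ be the result of $i$ rounds of PBVI on $B$, started from nonnegative vectors. Then*

$$
\mathbb E\,V_{\Gamma_T}(b_{0,J_0})\ \ge\ \mathbb E\sum_{t<T}\gamma^t r_t .
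$$

**Proof:** Put $v_t=\mathbb E\,V_{\Gamma_{T-t}}(b_{t,J_t})$. Fix $t<T$, and let $\beta_j\in\Gamma_{T-t-1}$ be a best vector at $b_{t+1,j}$. One option for the backup at $b_{t,j}$ is to take the action of node $j$ and, for each possible observation, the vector $\beta_{j'}$ of the successor node $j'$. Hence

$$
V_{\Gamma_{T-t}}(b_{t,j})\ge \mathbb E\big[r_t+\gamma\beta_{J_{t+1}}(s_{t+1})\mid J_t=j\big].
$$

Averaging over $j$ gives $v_t\ge\mathbb E r_t+\gamma v_{t+1}$. The lemma follows because $v_T\ge0$. ∎

## 3. An Exponential Separation

### 3.1 The Courier Problem

A robot carries sealed, fragile cargo along a road with $K$ lanes. At each step its sensor reports a possible obstacle $n$ steps ahead. Few reports are real, and the robot never learns which. Driving slowly is always safe. Driving fast pays slightly more, but it carries a small risk of breaking the cargo, and certainly breaks it if the chosen lane holds a real obstacle. Breakage is not observed.

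An obstacle has a type in $[m]$. When it arrives, an observed map $h:[m]\to[K]$ assigns its lane. The map is drawn uniformly from a list $F$.

We call $F$ *$\lambda$-spreading*, for $\lambda>0$, if every distribution $p$ on $[m]$ within total variation distance $1/4$ of uniform satisfies

$$
\mathbb E_{h\in F}\ \min_{\ell\in[K]}p\big(h^{-1}(\ell)\big)\ \ge\ \lambda. \tag{3}
$$

The main case is the *binary instance*, in which $m=K=2$, the list $F$ contains only the identity, and $\lambda=1/4$. Other lists are needed only in Section 4.3.

Fix $n\ge2$, $K\ge2$, $\eta\in(0,1/4]$ and a $\lambda$-spreading list $F$. Set

$$
L=\frac{30n}{\lambda},\qquad q=\frac{\eta}{3L},\qquad H=\frac1{1-\gamma}=\frac{3L}{\eta^2}. \tag{4}
$$

The *courier problem* is defined as follows.

- **States.** The *live* states are $\mathsf{idle}$, the pairs $(j,v)\in[n]\times[m]$, and the *front* states $f_1,\dots,f_K$. There is also an absorbing broken state $\bot$. The initial belief is concentrated on $\mathsf{idle}$.
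- **Observations.** On the step from time $t-1$ to time $t$, the robot observes $z_t=(x_t,h_t)$. This pair is uniform on $[m]\times F$ and independent of the past.
- **Motion.** Given the observation $(x,h)$, the state $\mathsf{idle}$ moves to $(n,x)$ if an independent coin of probability $1/n$ succeeds, and otherwise stays. The other live states move by
$$
(j,v)\to(j-1,v)\ \ (j\ge2),\qquad (1,v)\to f_{h(v)},\qquad f_\ell\to\mathsf{idle}.
$$
- **Actions.** The action $\mathsf{slow}$ follows the motion. For $\ell\in[K]$, the action $\mathsf{fast}_\ell$ sends $f_\ell$ to $\bot$. From any other live state it goes to $\bot$ with independent probability $q$, and otherwise follows the motion.
- **Rewards.** At live states, $\mathsf{slow}$ pays $1-\eta$ and $\mathsf{fast}_\ell$ pays $1$, except that $R(f_\ell,\mathsf{fast}_\ell)=0$. All rewards at $\bot$ are $0$.

The binary instance has $2n+4$ states, three actions and two observations. Its kernel factors into the usual transition and observation functions: state $(n,v)$ emits $v$, and every other state emits a uniform symbol.

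Let $\alpha^*$ equal $(1-\eta)H$ at live states and $0$ at $\bot$. This is the value of always driving slowly.

**Lemma 2.** *If all successors in (2) are coordinatewise at most $\alpha^*$, then so is $\alpha$. If in addition the action is fast, then $\alpha(s)\le\alpha^*(s)-\eta$ at every live state. Consequently $V^*(b)=\alpha^*\cdot b$ for all $b$.*

**Proof:** The claim at $\bot$ is immediate. At a live state, $\mathsf{slow}$ gives at most $1-\eta+\gamma(1-\eta)H=(1-\eta)H$. Since $H\ge48L$, we have $\gamma(1-\eta)H=(1-\eta)(H-1)\ge6L$. A fast action therefore gives at most

$$
1+\gamma(1-q)(1-\eta)H=(1-\eta)H+\eta-q\gamma(1-\eta)H\le(1-\eta)H-\eta .
$$

Thus exact value iteration from zero never exceeds $\alpha^*$, and always driving slowly attains it. ∎

### 3.2 Lower Bound for Reachable Beliefs

We first show that a narrow controller cannot drive fast for long. The information step is the standard one from the one-way communication bound for indexing (Ablayev, 1996; Kremer, Nisan & Ron, 1999).

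**Lemma 3.** *Consider a controller of width at most $e^{n/16}$ that uses only fast actions. From any node and any state, its expected number of time steps in live states is at most $L-1$.*

**Proof:** Let the motion continue as if the cargo could not break. This does not affect the observations or the nodes. Call a time a *collision* if the motion is at $f_\ell$ and the action is $\mathsf{fast}_\ell$. In the actual process, the cargo is broken at all times after the first collision.

Suppose first that the motion is at $\mathsf{idle}$ at time $0$. Let $J$ be the node at time $n$, and let $p_{i,J}$ be the law of $x_i$ given $J$. Write $I$ for mutual information in nats. Then

$$
\begin{array}{rcll}
\sum_{i=1}^n\mathbb E\,\mathrm{KL}(p_{i,J}\,\|\,\text{uniform})&=&\sum_{i=1}^n I(x_i;J)&\\[.5ex]
&\le& I(x_1,\dots,x_n;J)&\text{the $x_i$ are independent}\\[.5ex]
&\le& n/16&\text{$J$ takes at most $e^{n/16}$ values.}
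\end{array}
$$

Choose $i$ uniformly from $[n]$. By Markov's inequality, the divergence is at most $1/8$ with probability at least $1/2$ over $(i,J)$. In that case Pinsker's inequality puts $p_{i,J}$ within total variation distance $1/4$ of uniform.

Let $\ell_i$ be the lane chosen at time $n+i$. It is a function of $J$ and $z_{n+1},\dots,z_{n+i}$, and these later observations are independent of $(x_i,J)$. Therefore

$$
\begin{array}{rcll}
\frac1n\sum_i\Pr\big(\ell_i=h_{n+i}(x_i)\big)&=&\frac1n\sum_i\mathbb E\,p_{i,J}\big(h_{n+i}^{-1}(\ell_i)\big)&\\[.5ex]
&\ge&\frac1n\sum_i\mathbb E\min_\ell p_{i,J}\big(h_{n+i}^{-1}(\ell)\big)&\\[.5ex]
&\ge&\lambda/2&\text{by (3).}
\end{array}
$$

For $i\le n$, the motion first leaves $\mathsf{idle}$ on step $i$ with probability $(1-1/n)^{i-1}/n\ge1/(en)$. These events are disjoint, and they are independent of the observations. On the $i$th of them, the motion is at $f_{h_{n+i}(x_i)}$ at time $n+i$. So a collision occurs by time $2n$ with probability at least $\lambda/(2e)\ge\lambda/6$.

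From any live state, the motion reaches $\mathsf{idle}$ after a fixed number of steps, at most $n+1$. Each block of $3n+2$ consecutive times thus contains a collision with probability at least $\lambda/6$, conditionally on the past. The expected live time is at most $6(3n+2)/\lambda\le24n/\lambda\le L-1$. ∎

Next we identify the beliefs at which a backup will drive fast. Call $b$ *clear* if $b(\bot)<1$ and $b(f_\ell)=0$ for some lane $\ell$.

Every reachable belief has positive mass on $\mathsf{idle}$, since staying idle is possible under every action and observation. It also has mass on at most one front state, because the only front state consistent with a history of length $t$ is $f_{h_t(x_{t-n})}$, and none is when $t\le n$. It follows that **every $(K-1)$-mixture is clear**, including every reachable belief.

**Lemma 4.** *Suppose every vector in $\Gamma$ vanishes at $\bot$ and has entries in $[0,3L]$. If $b$ is clear, then every action maximizing $Q_\Gamma(b,\cdot)$ is fast.*

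**Proof:** Let $c=1-b(\bot)>0$, and choose $\ell$ with $b(f_\ell)=0$. Write $Q_\Gamma(b,\mathsf{slow})=(1-\eta)c+\gamma W$, where $W\le3Lc$ is the sum over $z$ in (1). On the support of $b$, replacing $\mathsf{slow}$ by $\mathsf{fast}_\ell$ multiplies every probability $P(s',z\mid s,a)$ with $s'$ live by $1-q$. Hence $Q_\Gamma(b,\mathsf{fast}_\ell)=c+\gamma(1-q)W$, and

$$
Q_\Gamma(b,\mathsf{fast}_\ell)-Q_\Gamma(b,\mathsf{slow})=\eta c-\gamma qW\ \ge\ \eta c\,(1-\gamma)>0. \qquad ∎
$$

By Lemma 4, small values force fast actions. By Lemma 3, fast actions keep values small. An induction combines the two.

**Theorem 3.1.** *In the courier problem, consider a run of size at most $N$, where $N+1\le e^{n/16}$. Suppose its initial vectors vanish at $\bot$ and have entries in $[0,L]$, and all its backups are at clear beliefs. Then:*

1. *Every returned vector has a fast label, vanishes at $\bot$, and has entries in $[0,2L]$. In particular, its value at $b_0$ is at most $\eta H$.*
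2. *The direct policy of the output, and every lookahead policy of depth at most $L$, earns at most $\eta H$ from $b_0$.*

**Proof:** We prove the first claim by induction over the backups. The vectors available to the current backup vanish at $\bot$ and have entries in $[0,2L]$. By Lemma 4, the returned vector $\alpha$ has a fast label. By (2), it is nonnegative and vanishes at $\bot$.

Form a controller with one node for each backup so far, using that backup's action and successors. Replace all initial vectors by one terminal node that repeats $\mathsf{fast}_1$. This controller uses only fast actions.

Its width is at most $N+1$. This is immediate if the run has at most $N$ backups. In a run made of rounds, $t$ steps from a node of round $r$ lead to a node of round $r-t$ or to the terminal node.

Unrolling (2) expresses $\alpha(s)$ as a sum of two expectations. The first is the discounted reward before the terminal node is reached, which is at most $L-1$ by Lemma 3. The second is a discounted entry of an initial vector, which is at most $L$. This completes the induction, and $2L\le\eta H$ by (4).

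For the second claim, the direct policy uses only fast labels. An exact update preserves nonnegativity and the zero at $\bot$, and raises the largest entry by at most $1$. Lookahead of depth at most $L$ therefore uses vectors with entries in $[0,3L]$. The beliefs met during execution are reachable, so by Lemma 4 lookahead also drives fast throughout.

Each fast action breaks intact cargo with probability at least $q$. The expected return is thus at most $1/q=\eta H$. ∎

### 3.3 Upper Bounds

Let $u$ be the stationary distribution of the motion. It is the long-run belief of a slow robot that ignores its sensor:

$$
u(\mathsf{idle})=\frac{n}{2n+1},\qquad u(j,v)=\frac1{m(2n+1)},\qquad u(f_\ell)=\frac{\Pr(h(x)=\ell)}{2n+1}.
$$

Applying (3) to the uniform distribution shows that every live state has mass at least $u_{\min}=\lambda/(m(2n+1))$. In particular, $u$ is not clear, and so it is not reachable.

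**Theorem 3.2.** *In the courier problem, let $B$ be any finite set containing $u$. After $t$ rounds of PBVI from zero,*

$$
V_{\Gamma_t}(b_0)\ge V^*(b_0)-3\gamma^tH .
$$

*If $t>H\ln\big(H/(\eta u_{\min})\big)$, the direct policy is optimal from every belief.*

**Proof:** Start the one-node controller "always $\mathsf{slow}$" from $u$. All its node beliefs equal $u$. By Lemma 1, some $\alpha\in\Gamma_t$ satisfies $(\alpha^*-\alpha)\cdot u\le\gamma^tH$. By Lemma 2, $\alpha^*-\alpha$ is nonnegative, so

$$
\alpha(s)\ge\alpha^*(s)-\gamma^tH/u(s)\qquad\text{for every live }s.
$$

Since $u(\mathsf{idle})\ge1/3$, the first claim follows.

For the stated values of $t$, we get $\alpha(s)>\alpha^*(s)-\eta$ at every live state. All vectors vanish at $\bot$, so by Lemma 2, $\alpha$ beats every fast vector at every belief with live mass. The direct policy therefore drives slowly at all such beliefs. ∎

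**Corollary 3.3.** *Fix $\eta\in(0,1/4]$. In the binary instance, $H=360n/\eta^2$. Started from zero, PBVI attains value error at most $\eta H$ at $b_0$ with one belief point. The smallest set of reachable points with which it does so has size $2^{\Theta(n)}$.*

**Proof:** Theorem 3.2 gives the single point. With at most $e^{n/16}-1$ reachable points, Theorem 3.1 leaves an error of at least $(1-2\eta)H>\eta H$.

For the matching upper bound, take $T=\lceil H\ln(1/\eta)\rceil$. An optimal policy can visit fewer than $2^T$ beliefs before time $T$. Applying Lemma 1 to its policy tree shows that these beliefs give error at most $\gamma^TH\le\eta H$. ∎

The last argument applies to every POMDP with two observations. For such problems and fixed relative accuracy, the separation $2^{\Theta(H)}$ is thus as large as possible, up to the constant in the exponent.

## 4. Consequences for Belief Point Selection

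### 4.1 Random Selection versus Reachability Heuristics

SSRA, SSGA, SSEA and GER add only successors of beliefs already selected. Started from $\{b_0\}$, they select only reachable beliefs. RA instead adds one uniformly random point of the simplex for each existing point. We compare all five from this same starting set.

Take the binary instance with $\eta=1/n^2$, so that $H=360n^5$. Add a start state $\sigma$, concentrate $b_0$ on it, and add an action $\mathsf{go}$.

- Every action moves $\sigma$ to $\mathsf{idle}$, with a uniform observation.
- At $\sigma$, the action $\mathsf{go}$ pays $1$ and the other actions pay $0$.
- At the old states, $\mathsf{go}$ moves like $\mathsf{fast}_1$ and pays $0$.

The result has $2n+5$ states and four actions. It is optimal to take $\mathsf{go}$ and then drive slowly, which earns $1+\gamma(1-\eta)H$.

**Theorem 4.1.** *Run PBVI on this problem from $B=\{b_0\}$ and the zero vector.*

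1. *Under any strategy that selects only reachable beliefs, the direct policy earns at most $1+\eta H$ as long as $|B|+1\le e^{n/16}$.*
2. *Under RA, with probability at least $1-11/n$, the direct policy is optimal after the first expansion and any positive number of rounds on the resulting two points.*

**Proof:** For the first claim, count $\sigma$ as live and $\mathsf{go}$ as fast. Lemma 3 then holds with $L$ in place of $L-1$. At $b_0$ all actions have the same dynamics, so a backup there picks $\mathsf{go}$. Every other reachable belief is clear and has no mass on $\sigma$, so Lemma 4 applies to it. The proof of Theorem 3.1 goes through, with one additional reward at the start.

For the second claim, let $b$ be the random point. Almost surely it has full support. Consider the event

$$
b(f_1)>\eta,\qquad b(f_2)>\eta,\qquad b(\sigma)+b(\bot)<1/3. \tag{5}
$$

Each of the first two conditions fails with probability $1-(1-\eta)^{2n+4}\le(2n+4)/n^2\le4/n$. By Markov's inequality, the third fails with probability at most $6/(2n+5)\le3/n$. Assume from now on that (5) holds.

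Put $w_t=(1-\gamma^t)(1-\eta)H$, so that $w_{t+1}=1-\eta+\gamma w_t$. We claim that, $t$ rounds after the expansion, every vector is at most $w_t$ on the old live states, and some vector equals $w_t$ on all of them. All vectors vanish at $\bot$ throughout. The claim holds for $t=0$, because the earlier backups used only $\mathsf{go}$, which pays nothing at old states.

Assume the claim for $t$, and let $c>2/3$ be the mass of $b$ on old live states. For each action, the discounted continuation term in (1) is at most $\gamma w_t(c+b(\sigma))$, and $\mathsf{slow}$ attains this bound. The immediate rewards are $(1-\eta)c$ for $\mathsf{slow}$, $c-b(f_\ell)$ for $\mathsf{fast}_\ell$, and $b(\sigma)$ for $\mathsf{go}$. By (5), $\mathsf{slow}$ is strictly best.

The vector returned at $b$ is at most $w_{t+1}$ on old live states and at most $\gamma w_t$ at $\sigma$. Its value at $b$ is $cw_{t+1}+b(\sigma)\gamma w_t$. Since $b$ has full support, all these upper bounds are equalities.

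The vector returned at $b_0$ has label $\mathsf{go}$. It equals $1+\gamma w_t$ at $\sigma$ and is at most $\gamma w_t<w_{t+1}$ on old live states. This proves the claim for $t+1$. Comparing the two vectors shows that the direct policy takes $\mathsf{go}$ first and $\mathsf{slow}$ afterwards. ∎

### 4.2 Selection Guided by Upper and Lower Bounds

Heuristic search solvers often initialize their lower bound with the values of the *blind policies*, each of which repeats one action. This would solve the courier problem immediately. A small change restores the separation.

In the binary instance, pair each live state with a record of the last observation, initially $1$. Replace $\mathsf{slow}$ by two actions, $\mathsf{slow}_1$ and $\mathsf{slow}_2$, each paying $1-\eta$ at live states. If $y$ is the recorded symbol, $\mathsf{slow}_y$ follows the motion. Otherwise it breaks the cargo with probability $1/2$ and follows the motion with probability $1/2$. The result has $4n+7$ states and four actions.

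**Theorem 4.2.** *In this problem:*

1. *A two-node controller is optimal and earns $(1-\eta)H$. The fully observable upper bound is exact at every reachable belief.*
2. *Both conclusions of Theorem 3.1 hold for every run of size at most $e^{n/16}-1$ that starts from the blind-policy vectors and uses only reachable beliefs.*
3. *There are two belief points on which $t$ rounds of PBVI, from the same initial vectors, leave error at most $6\gamma^tH$ at $b_0$.*

**Proof:** The inequalities of Lemma 2 hold state by state. So even with full observation, no policy earns more than $(1-\eta)H$ from a live state. The controller that takes $\mathsf{slow}_y$ after observing $y$ attains this value. The recorded symbol is known at every reachable belief, which gives the first claim.

For the second claim, Lemma 3 is unchanged, since fast actions ignore the record. In Lemma 4, compute $W$ from the motion without breakage. The vectors are nonnegative, so $Q_\Gamma(b,\mathsf{slow}_y)\le(1-\eta)c+\gamma W$, and the lemma still holds.

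It remains to check the initial vectors, which are nonnegative and vanish at $\bot$. A blind fast policy has width one, so its entries are at most $L$. From its second step onward, a blind slow policy breaks intact cargo with probability $1/4$ per step, so its entries are at most $5\le L$. The proof of Theorem 3.1 now applies.

For the third claim, start the optimal controller from the stationary joint law of the motion and the record. Its node beliefs $u_1,u_2$ do not depend on time, and each node has probability $1/2$. All vectors are at most $(1-\eta)H$ at live states, so Lemma 1 gives

$$
V_{\Gamma_t}(u_1)\ge(1-\eta)H-2\gamma^tH .
$$

Being idle is independent of the last observation, so $u_1$ gives the initial state mass at least $1/3$. We conclude as in Theorem 3.2. ∎

A solver that performs standard backups at reachable beliefs, and stops when its two bounds are close at $b_0$, therefore needs exponentially many backups here. This includes the basic forms of HSVI (Smith & Simmons, 2004) and SARSOP (Kurniawati, Hsu & Lee, 2008).

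### 4.3 Selection of Mixtures of Reachable Beliefs

The useful point $u$ averages over histories. A natural repair is therefore to average a few reachable beliefs before each backup. To determine how many may be needed, we require spreading lists with many lanes and few types. The next lemma is the usual probabilistic construction of an extractor-like family (cf. Nisan & Zuckerman, 1996).

**Lemma 5.** *For $K\ge2$ and $m=\lceil16K\ln(32K)\rceil$, there is a $\frac1{16K}$-spreading list of $m$ maps $[m]\to[K]$.*

**Proof:** Fix $G\subseteq[m]$ with $|G|\ge m/2$. Call a map *good for $G$* if it sends at least $m/(4K)$ elements of $G$ to every lane.

Under a uniformly random map, the count for a given lane is binomial with mean at least $m/(2K)$. By the Chernoff bound, it falls below $m/(4K)$ with probability at most $e^{-m/(16K)}\le1/(32K)$. So the map fails to be good with probability at most $1/32$.

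Choose $m$ maps independently. The probability that at least half of them fail for $G$ is at most $2^m32^{-m/2}=2^{-3m/2}$. By a union bound over the at most $2^m$ sets $G$, there is a list in which at least half the maps are good for each $G$.

Now let $p$ be within total variation distance $1/4$ of uniform, and put $G=\{v:p(v)\ge1/(2m)\}$. Each element outside $G$ contributes more than $1/(2m)$ to that distance, so $|G|\ge m/2$. A map that is good for $G$ gives every lane $p$-mass at least $1/(8K)$. Averaging over the list proves (3). ∎

**Theorem 4.3.**

1. *Fix $\eta\in(0,1/4]$. For all $k\ge1$ and $n\ge2$ there is a POMDP with $|S|=\Theta(nk\log2k)$ states, $k+2$ actions, at most $|S|^2$ observations, horizon $H=O(|S|)$ and optimal value $(1-\eta)H$. From zero, PBVI finds an optimal policy for it with one point. Both conclusions of Theorem 3.1 hold for every run from zero of size at most $e^{n/16}-1$ that uses only $k$-mixtures.*
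2. *In any POMDP, consider $T\ge1$ rounds of PBVI from zero on any finite nonempty set $B$. There is a set of at most $T|B|$ points, each an $|S|$-mixture, on which $T$ rounds from zero give at least the same value at $b_0$.*

**Proof:** For the first claim, take the courier problem with $K=k+1$ and the list of Lemma 5. It has $nm+K+2$ states and $m^2$ observations, and $H=1440nK/\eta^2$. Every $k$-mixture is clear, so Theorems 3.1 and 3.2 apply.

For the second claim, take the best final vector at $b_0$. By (2), it is the $T$-step value of a controller with at most $|B|$ possible nodes at each time $t<T$. Start this controller from $b_0$. Each node belief is an average of the posteriors of the histories that lead to that node. The simplex has dimension $|S|-1$, so by Carathéodory's theorem each node belief is an $|S|$-mixture. Lemma 1 completes the proof. ∎

When $k=o(|S|/\log^2|S|)$, we have $n=\omega(\log|S|)$. The lower bound is then superpolynomial in the numbers of states, actions and observations, and in the horizon. The order of mixing needed to avoid such a cost is thus $|S|$, up to a factor $O(\log^2|S|)$.

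## 5. A Review of Related Results

### 5.1 Bounds for Point-Based Algorithms

For rewards in $[0,1]$, Pineau et al. (2006) bound the error of PBVI relative to exact value iteration by $\delta_BH^2$. Here $\delta_B$ is the $\ell_1$ covering radius of $B$, which may be measured over reachable beliefs only. On the binary instance with fixed $\eta$, their bound shows that $2^{O(n\log n)}$ reachable points suffice. Theorem 3.1 shows that no sharper analysis or better choice of reachable points can reduce this to $2^{o(n)}$.

Smith and Simmons (2005) refine that bound by discounting deep beliefs. They also describe the tree argument used in Corollary 3.3. Hsu, Lee and Rong (2007) and Zhang, Hsu and Lee (2014) bound planning time by covering numbers of reachable sets.

Hsu et al. further show that planning remains NP-hard when the beliefs of an optimal policy have a small cover, and becomes tractable when a suitable cover is supplied. The obstacle there is finding good reachable points. In our examples, no small set of good reachable points exists.

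### 5.2 Lower Bounds on Memory

Kutay, Eryilmaz and Shroff (2026) give information-theoretic lower bounds on the loss of every controller with limited memory. Bounds of this kind constrain a planner wherever it places its backups, so they do not separate one belief set from another. Our optimal controllers have one or two nodes. The memory bound applies because Lemma 4 confines the planner to a class of policies that need memory.

### 5.3 Backups at Unreachable Beliefs

Hauskrecht (2000) and Poon (2001) used random belief points. As Pineau et al. report, those studies did not find simulation superior to random placement. Policy graph improvement (Pajarinen & Peltonen, 2011) performs backups at node beliefs, which need not be reachable. Our results give a worst-case reason to consider such points. We know of no earlier superpolynomial separation between the best reachable and the best unrestricted belief sets.

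## 6. Discussion

**Limits of better selection.** A rule for choosing among reachable beliefs cannot, with standard backups and pessimistic initialization, guarantee a number of points polynomial in the problem size, the horizon and the size of an optimal controller. This is so even if the rule knows the optimal policy.

**Scope.** These are worst-case results, and they are consistent with the success of reachability heuristics on benchmarks. They concern the backup (1)–(2) and do not assert computational hardness. QMDP, for example, solves the basic courier problem. We have not analyzed modified backups, such as the masked vectors of Smith and Simmons (2005). The state count in Theorem 4.3 relies on a joint kernel $P(s',z\mid s,a)$.

**Open questions.** Between $k=1$ and $k=|S|$, we have no upper bound matching Theorem 4.3. It would be interesting to know whether $k$-mixtures always come within a factor $\exp(\tilde O(|S|/k))$ of unrestricted points, up to polynomial factors in the horizon and accuracy. It also remains to be tested whether adding node beliefs to GER or SARSOP reduces the number of points they need in practice.
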